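# The Competitive Ratio of Dynamic Embedding Size Search for Streaming Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming recommender systems save memory by giving each user and item its own embedding size and revising it as data arrive. How close can such a system come to the best sizes chosen in hindsight? We answer this question for bilinear models that are refitted on each segment of an arbitrary stream. A policy pays its fitting loss, a price for each parameter it adds, and a price for each parameter it holds.

Consider $n$ users and items, and a squared loss whose weights within a segment differ by a factor of at most $\kappa$. We prove that the optimal deterministic competitive ratio, in the worst case over prices, is $\Theta(1+\log\min\{\kappa,n\})$. It is therefore constant for fully observed, unweighted segments and $\Theta(\log n)$ for ratings with missing entries. The $O(\log n)$ bound holds for every nonnegative entrywise loss, and on that larger class it is also optimal for randomized policies. The policy attaining these logarithmic bounds is not computationally efficient.

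For unweighted squared loss, a polynomial-time policy pays at most $1+\epsilon$ times the loss plus $O(1/\epsilon)$ times the memory cost of any size schedule. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, the factor $1/\epsilon$ is optimal in polynomial time, up to a power of $\log(1/\epsilon)$.

## 1 Introduction

Embedding tables account for most of the parameters of a large recommender system. A common size for all users and items (IDs, for short) wastes memory on some and underfits others. This has motivated methods that search for individual sizes [2, 6], including methods that repeat the search along a stream [3, 4, 5].

He et al. [1] asked for a streaming search with minimum regret. Their method, DESS, describes an ID by the frequency and diversity of its history. A discounted linear bandit then decides whether to move the ID to the next larger size.

Their work leaves three questions open. First, its regret bound concerns a validation reward that is assumed to be linear in these statistics. It does not compare the loss or memory of the resulting tables with those of the best tables. Second, sizes interact: one coordinate suffices for a user whose tastes are widely shared, and the user's own history does not reveal this. Third, parameters must be bought before their future usefulness is known, and the cost of this uncertainty has not been quantified.

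We address these questions by competitive analysis. The benchmark knows the whole stream and may enlarge or shrink any embedding at any time. We consider bilinear scores, allow the table to be refitted on every segment, and measure loss on the segment just fitted. Memory means table parameters, and excludes the working space used in training. We make no stochastic assumption and place no bound on drift.

Our policy divides the cost of each fit among the IDs. Each ID keeps a discounted account of its charges, and its size roughly doubles whenever the account does. The contributions are as follows.

- **An efficient constant-competitive policy.** For unweighted squared loss, a leverage-based indicator gives a ratio of 97, or 33 when only growth is priced. The factor on the benchmark's loss can be lowered to $1+\epsilon$, with a factor $O(1/\epsilon)$ on its memory cost (Theorem 1).
- **The optimal ratio.** Without a limit on computation, a deterministic policy attains $O(1+\log\min\{\kappa,n\})$ (Theorem 2). When only growth is priced, this is tight for deterministic policies on weighted squared losses (Theorem 3). The $\log n$ bound is also tight for randomized policies on general losses (Theorem 4).
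- **The optimal efficient trade-off.** Under the Small-Set Expansion Hypothesis, improving the factor $1/\epsilon$ by more than a polylogarithmic amount is NP-hard (Theorem 5).

## 2 Related Work

**Embedding Size Search.** Learned controllers choose sizes in static systems [2] and in streams [1, 3, 4], and Qu et al. [5] add a parameter budget. On the theoretical side, Ginart et al. [6] derive optimal dimensions from the spectra of a known matrix with a prescribed block partition. Papageorgiou [7] allocates dimensions among categorical predictors. To our knowledge, no earlier work bounds the competitive ratio of choosing a size for every ID.

**Low-Rank Approximation.** For one segment, an exact fit and user sizes only, our problem is the minimum linear ordering problem for a linear matroid. That problem has a 2-approximation (see Farhadi et al. [8]). Bhaskara and Kumar [9] give bicriteria algorithms for the related problem of PCA with outliers. Both problems are offline. Our indicator is a capped form of the ridge leverage score [12], with a cap reminiscent of Frequent Directions [13]. Removing rows according to a spectral score is the filtering idea of robust statistics [14].

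**Competitive Analysis.** Our cost model is a metrical task system [10] with exponentially many states, so general bounds [20] give ratios polynomial in $n$. The accounts follow the rent-or-buy principle [11], and our policy for general losses uses the standard randomized rounding for set cover. The deterministic lower bound applies the Borsuk–Ulam theorem to a partial sign matrix, as Hatami, Hosseini and Meng [16] do. Its labeling of faces is adapted from Matoušek [17].

## 3 Preliminaries

### 3.1 Streaming Recommendation

There are $n$ IDs, each a user or an item, and the stream has $T$ segments. Segment $t$ specifies a loss $\ell_{t,ui}:\mathbb R\to[0,\infty)$ for each user $u$ and item $i$. A score matrix $Z$ has loss
$$f_t(Z)=\sum_{u,i}\ell_{t,ui}(Z_{ui}).$$

The main example is the weighted squared loss $\omega_{t,ui}(z-X_{t,ui})^2$. Unit weights give *unweighted squared loss*. Unequal positive weights give confidence-weighted implicit feedback [15], and zero weights represent missing ratings.

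**Definition 1 (Condition Number).** A stream has condition number at most $\kappa$ if every segment has a matrix $X_t$ and a number $\omega_t>0$ such that
$$\omega_t(z-X_{t,ui})^2\le \ell_{t,ui}(z)\le\kappa\,\omega_t(z-X_{t,ui})^2\qquad\text{for all }u,i,z.$$
The value $\kappa=\infty$ places no restriction on the losses.

### 3.2 Dynamic Embedding Size Search

A *table with sizes* $d=(d_v)$ is a matrix with entries $Z_{ui}=e_u^\top We_i$. Here $e_v$ vanishes beyond its first $d_v\ge0$ coordinates, and $W$ is any shared matrix. This includes the chain of linear maps in [1] when it has no biases or activations and is followed by an inner product. Our policies use $W=I$, while the benchmark may use any $W$ for free. Every table has the following property.

> **(R)** For every $k$, the rows with $d_u\le k$ form a matrix of rank at most $k$. The same holds for the columns with $d_i\le k$.

A *schedule* consists of sizes $d_t$ and a table $Z_t$ with those sizes for each segment, with $d_0=0$. A *policy* chooses $(d_t,Z_t)$ after seeing segments $1,\dots,t$.

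Fix a growth price $\lambda\ge0$ and a holding price $\mu\ge0$, with $\Lambda=\lambda+\mu>0$. Define
$$\mathrm{Loss}=\sum_tf_t(Z_t),\qquad \mathrm{Mem}=\sum_{t,v}\Big[\lambda\,(d_{t,v}-d_{t-1,v})_++\mu\, d_{t,v}\Big],$$
and let $\mathrm{Cost}=\mathrm{Loss}+\mathrm{Mem}$. Stars denote the corresponding quantities for a benchmark schedule $(d_t^*,Z_t^*)$.

A policy is *$\rho$-competitive* if $\mathrm{Cost}\le\rho\,\mathrm{Cost}^*$ for every stream and every schedule. For a randomized policy, we take the expected cost on a stream fixed in advance.

## 4 Methodology

We first reduce size search to sharing the cost of a single low-rank fit. We then construct the shares, describe the policy, and state its guarantees. All proofs are in Appendix B.

### 4.1 Embedding Size Search as Cost Sharing

Each ID $v$ has a level $j_v\ge0$. Put $k_0=0$ and $k_j=2^{j-1}$ for $j\ge1$. An entry of the matrix is owned by its endpoint of lower level, with ties going to the user. The entries thus split into two *blocks* for each level $j$:

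- users of level $j$, as owners, against items of level at least $j$;
- items of level $j$, as owners, against users of level greater than $j$.

Each ID is an owner in exactly one block. We transpose item blocks so that owners always index rows.

Consider a block with owner set $A$ and loss $f$. For $S\subseteq A$, let $g_k(S)$ be the infimum of the loss on the rows $S$ over matrices of rank at most $k$. For a vector $c$, write $c(S)=\sum_{v\in S}c_v$.

**Definition 2 (Charging Rule).** A $(q,\beta)$-rule takes a block and an integer $k\ge0$. It returns a fit $Z$ of rank at most $qk$, charges $c_v\ge0$ for the owners, and a number $b$ with $0\le 2b\le c(A)$, such that
$$c(S)\le g_k(S)+b\quad\text{for all }S\subseteq A,\tag{C1}$$
$$f(Z)\le\beta\,(c(A)-2b).\tag{C2}$$

By (C1), a group that rank $k$ can serve pays no more than its own loss plus half of the total. The remaining charge falls on the other IDs.

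Apply the rule to each block of level $j$ with $k=k_j$. Factor each fit in its own $qk_j$ coordinates, and order these groups of coordinates by level. An ID of level $j$ occurs only in blocks of level at most $j$. The result is therefore a table with $W=I$ and sizes
$$d_v=2q\,(2^{j_v}-1).\tag{1}$$

### 4.2 Embedding Size Indicator

Frequency and diversity do not determine a good size. Take one unweighted segment in which each of $r^2$ users has a single interaction. Let $r$ of them choose private items and let the rest choose one common item. All users have frequency one and zero diversity.

With $\lambda=1/r^2$ and $\mu=0$, giving every user the same size $d$ costs at least $d+(r+1-d)_+>r$. An exact fit costs at most 5: give size one to the crowd and its item, and size $r+1$ to the other $2r$ IDs. Thus a fixed map from these two statistics to a size can lose a factor $\Omega(\sqrt n)$.

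We use a statistic that compares an ID with the other owners in its block. For unweighted squared loss, let the block's target matrix $X$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and left singular vectors $p_1,p_2,\dots$. Define
$$s=\sigma_{2k+1}^2,\qquad c_v=\sum_m\min\{\sigma_m^2,s\}\,p_m(v)^2,\qquad b=ks.\tag{2}$$

The charge $c_v$ is the residual of row $v$ in the rank-$2k$ fit, plus $s$ times its leverage in that fit. The first term is large for an ID that is fitted badly. The second is large for an ID that occupies a direction few others use.

**Lemma 1.** *For unweighted squared loss, the rank-$2k$ truncated SVD with the charges (2) is a $(2,1)$-rule.*

For other losses, we obtain the charges from a linear program.

**Lemma 2.** *Suppose the condition number is at most $\kappa\in[1,\infty]$, and let $q=\lceil\log_2\min\{\kappa,n\}\rceil+2$. There is a $(q,2)$-rule, up to an arbitrarily small additive error in (C2). Its charges do not depend on that error.*

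### 4.3 Discounted Search Policy

Algorithm 1 treats a segment as one unit of time, during which charges flow into accounts $a_v$. An ID is promoted when its account reaches the threshold of its level, and the charges are then recomputed. Discounting lets an ID return coordinates that it no longer needs. The discount factor is determined by the two prices.

> **Algorithm 1: Size search by discounted charges**
>
> **Input:** prices $\lambda,\mu$, a parameter $\eta>0$, and a $(q,\beta)$-rule.
>
> **Initialize:** $\theta=\eta\Lambda/2$, $\gamma=\lambda/\Lambda$, and $a_v=j_v=0$ for all $v$.
>
> **Process** each segment as follows.
>
> 1. For each $v$, set $a_v\leftarrow\gamma a_v$. While $j_v\ge1$ and $a_v<\theta2^{j_v-2}$, decrease $j_v$ by one.
> 2. Set the remaining time to 1. While it is positive:
>    - Apply the rule to all blocks, obtaining a table and charges $c_v$.
>    - Let $\tau$ be the largest number, at most the remaining time, with $a_v+\tau c_v\le\theta2^{j_v}$ for all $v$.
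>    - Add $\tau c_v$ to each $a_v$, and subtract $\tau$ from the remaining time.
>    - Increase $j_v$ by one for every $v$ with $a_v=\theta2^{j_v}$.
> 3. Output the sizes (1) and the table of least loss computed in line 2.

Levels only rise in line 2, so the selected table is valid for the output sizes. When $\mu=0$ we have $\gamma=1$, and sizes never shrink, as in DESS.

### 4.4 Theoretical Analysis

**Lemma 3.** *Run Algorithm 1 with a $(q,\beta)$-rule. For any schedule, put $Q=\mathrm{Loss}^*+\eta\,\mathrm{Mem}^*$. Then*
$$\mathrm{Loss}\le\beta Q,\qquad \mathrm{Mem}\le48\,qQ/\eta.$$
*If $\mu=0$, the constant 48 can be replaced by 16.*

**Theorem 1.** *For unweighted squared loss, Algorithm 1 with the charges (2) uses $O(n\log^2n)$ singular value decompositions per segment. Against every schedule,*
$$\mathrm{Loss}-\mathrm{Loss}^*\le\eta\,\mathrm{Mem}^*,\qquad \mathrm{Mem}\le96\,\big(\mathrm{Mem}^*+\mathrm{Loss}^*/\eta\big),$$
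*with 32 in place of 96 if $\mu=0$. The choice $\eta=1$ is 97-competitive, and 33-competitive if $\mu=0$. For $\epsilon\in(0,1]$, the choice $\eta=96/\epsilon$ gives*
$$\mathrm{Cost}\le(1+\epsilon)\,\mathrm{Loss}^*+\frac{192}{\epsilon}\,\mathrm{Mem}^*.\tag{3}$$

Taking $\lambda=1$, $\mu=0$ and $\eta=\epsilon L/B$ gives a regret bound in terms of a variation budget.

**Corollary 1.** *Let $L,B,\epsilon>0$ be given, and consider unweighted squared loss. Suppose that some schedule has loss at most $L$ and adds at most $B$ parameters in total. Then Algorithm 1 never shrinks an embedding, has regret at most $\epsilon L$ against that schedule, and never holds more than $32(1+1/\epsilon)B$ parameters.*

**Theorem 2.** *For all prices and every $\kappa\in[1,\infty]$, some deterministic policy is $(48q+3)$-competitive on streams of condition number at most $\kappa$, where $q=\lceil\log_2\min\{\kappa,n\}\rceil+2$.*

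Theorem 2 needs neither convexity nor continuity, so it covers missing ratings, logistic loss and classification error. It makes no claim about running time.

## 5 Lower Bounds

We now examine whether these guarantees can be improved.

- **RQ1:** Is the logarithm necessary for ordinary rating losses?
- **RQ2:** Can randomization remove it for general losses?
- **RQ3:** Can an efficient policy improve the trade-off (3)?

### 5.1 Weighted and Missing Ratings (RQ1)

**Theorem 3.** *Let $\kappa\in[1,\infty]$, and suppose $r=\lfloor\log_{72}\min\{\kappa,n\}\rfloor\ge1$. For $\lambda=1/r$ and $\mu=0$, every deterministic policy has competitive ratio at least $r/6$. This holds for squared losses with targets in $\{-1,0,1\}$ and weights in $\{1/\kappa,1\}$.*

Together, Theorems 2 and 3 show that the optimal deterministic ratio, in the worst case over prices, is
$$\Theta\big(1+\log\min\{\kappa,n\}\big).$$
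The case $\kappa=\infty$ is the fitting of binary ratings with missing entries.

### 5.2 Randomized Policies (RQ2)

**Theorem 4.** *For $\lambda=1$ and $\mu=0$, every randomized policy has competitive ratio $\Omega(\log n)$ on the class of nonnegative entrywise losses.*

The losses in this construction are not convex. Theorems 3 and 4 allow the policy unlimited computation.

### 5.3 Efficient Policies (RQ3)

**Theorem 5.** *Assume the Small-Set Expansion Hypothesis [21] and $\mathrm P\neq\mathrm{NP}$. There is a constant $C$ such that, for every sufficiently small $\epsilon>0$, no deterministic polynomial-time policy guarantees*
$$\mathrm{Cost}\le(1+\epsilon)\,\mathrm{Loss}^*+\frac{\mathrm{Mem}^*}{\epsilon\ln^C(1/\epsilon)}$$
*for all prices and schedules. This holds even for one segment with unweighted squared loss.*

## 6 Conclusion

For bilinear models refitted on each segment, the cost of choosing embedding sizes online depends on how unevenly the entries are weighted. With equal weights, discounted leverage scores give an efficient constant-competitive policy. As the weights spread, the optimal deterministic ratio grows logarithmically until it reaches $\Theta(\log n)$.

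The optimal randomized ratio for weighted squared loss remains open, as do guarantees for neural decoders and held-out data. We have not optimized the constants or evaluated the policy experimentally.

## A Notations

| Symbol | Meaning |
|---|---|
| $n$, $T$, $\kappa$ | Number of IDs, number of segments, condition number |
| $\lambda$, $\mu$, $\Lambda$ | Growth price, holding price, their sum |
| $j_v$, $d_v$, $a_v$, $c_v$ | Level, size, account and charge of ID $v$ |
| $g_k(S)$ | Infimum of the rank-$k$ loss on rows $S$ of a block |
| $q$, $\beta$ | Rank factor and loss factor of a charging rule |
| $\theta$, $\gamma$ | Base threshold and discount factor |

## B Theorem Proof

### B.1 Proof of Lemma 1

The charges are the diagonal of $D=\sum_m\min\{\sigma_m^2,s\}\,p_mp_m^\top$. Hence
$$c(A)=2ks+\sum_{m>2k}\sigma_m^2=2b+f(Z).$$
This gives (C2) and $2b\le c(A)$.

We have $D\preceq sI$ and $D\preceq XX^\top$, and both inequalities pass to the principal submatrix $D_S$. By the first, the $k$ largest eigenvalues of $D_S$ sum to at most $ks$. By the second and Weyl's inequality, the others sum to at most $\sum_{m>k}\sigma_m^2(X_S)=g_k(S)$. Since $c(S)=\operatorname{tr}D_S$, (C1) follows. ∎

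### B.2 Proof of Lemma 2

Choose $c\ge0$ and $b\ge0$ to maximize $c(A)-2b$ subject to (C1). The dual program is
$$\min\ \sum_Sy_S\,g_k(S)\quad\text{subject to}\quad y\ge0,\qquad \sum_Sy_S\le2,\qquad \sum_{S\ni v}y_S\ge1\ \ (v\in A).$$
Both programs are feasible, so they have a common value $F\ge0$. In particular, $2b\le c(A)$. Take an optimal $y$, and add mass to the empty set until $\sum_Sy_S=2$.

Fix $\delta>0$. For each $S$, choose a fit $Z^S$ of the rows $S$ with rank at most $k$ and loss at most $g_k(S)+\delta$. Let $h_v(S)$ be its loss on row $v$, and put $F_v=\sum_{S\ni v}y_Sh_v(S)$. Then
$$\sum_vF_v\le F':=F+2\delta.$$
It suffices to find a fit of the whole block with rank at most $qk$ and loss at most $2F'$.

Draw $S_1,\dots,S_m$ independently from the distribution $y/2$. Copy each row from the fit of the first set that contains it. Let $U$ be the set of rows left uncovered. The copied rows have rank at most $mk$.

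Each draw contains $v$ with probability at least $1/2$, so $\Pr[v\in U]\le2^{-m}$. The expected loss of the copied rows is at most
$$\sum_v\sum_{j=1}^m2^{-(j-1)}\,\frac{F_v}{2}\le F'.$$

*Case $n\le\kappa$.* Take $m=\lceil\log_2n\rceil+1$. Then $U$ is empty with probability at least $1/2$. Conditioned on this event, the expected loss is at most $2F'$.

*Case $\kappa<n$.* Take $m=\lceil\log_2\kappa\rceil$. Fit the rows $U$ by Lemma 1, applied to the loss $\omega_t(z-X_{t,ui})^2$, and let $c',b'$ be the resulting charges and offset. This adds at most $2k$ to the rank. Under that loss, the error of the fit is
$$c'(U)-2b'\le\sum_Sy_S\big(c'(S\cap U)-b'\big)\le\sum_Sy_S\sum_{v\in S\cap U}h_v(S)=\sum_{v\in U}F_v.$$
The second inequality uses (C1) for $c'$ and the lower bound in Definition 1.

The true loss on $U$ is at most $\kappa$ times this error, so its expectation is at most $\kappa2^{-m}F'\le F'$. The total expected loss is again at most $2F'$. In both cases, some outcome is the required fit. ∎

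### B.3 Proof of Lemma 3

Call one pass of the inner loop a *step*. In a step of segment $t$, call $v$ *short* if $d^*_{t,v}>k_{j_v}$. Let $C_{\rm all}$ be the sum of $\tau c_v$ over all steps and IDs. Let $C_{\rm short}$ be the part received by short IDs.

**Loss and total charge.** Fix a step and a block of level $j$, and let $S$ be the set of its owners that are not short. By (R), $Z_t^*$ has rank at most $k_j$ on these rows. Let $f^*$ be the loss of $Z_t^*$ on the whole block. Then (C1) gives
$$c(A)-b\le f^*+c(A\setminus S).$$
We also have $f(Z)\le\beta(c(A)-b)$ and $c(A)\le2(c(A)-b)$.

Sum these inequalities over blocks, and then over steps with weights $\tau$. The blocks partition the matrix, the weights within a segment sum to one, and the policy outputs its best table. Therefore
$$\mathrm{Loss}\le\beta(\mathrm{Loss}^*+C_{\rm short}),\qquad C_{\rm all}\le2(\mathrm{Loss}^*+C_{\rm short}).\tag{4}$$

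**Charges to short IDs.** Fix an ID and omit its index. Let $a_t$ be its account at the end of segment $t$, and set $\Psi_t=(2\theta d_t^*-a_t)_+$, so that $\Psi_0=0$. Just after discounting in segment $t$,
$$(2\theta d_t^*-\gamma a_{t-1})_+\le2\theta(d_t^*-\gamma d_{t-1}^*)_++\Psi_{t-1}.$$

The account $a$ only rises during the segment. In a step where the ID is short at level $j$, it stays at most $\theta2^j\le2\theta d_t^*$. Thus $(2\theta d_t^*-a)_+$ never rises during the segment, and in such a step it falls by exactly the charge received.

By telescoping, the ID receives at most $2\theta\sum_t(d_t^*-\gamma d_{t-1}^*)_+$ while short. Moreover,
$$\Lambda(d_t^*-\gamma d_{t-1}^*)=\lambda(d_t^*-d_{t-1}^*)+\mu d_t^*.$$
Summing over IDs gives $C_{\rm short}\le(2\theta/\Lambda)\mathrm{Mem}^*=\eta\,\mathrm{Mem}^*$. By (4), $\mathrm{Loss}\le\beta Q$ and $C_{\rm all}\le2Q$.

**Growth cost.** Whenever an ID enters level $j$, whether initially or from either direction, its account is at most $\theta2^{j-1}$. To be promoted, it must receive at least $\theta2^{j-1}$ during that stay. The promotion adds $2q\,2^j$ coordinates. The total growth cost is therefore at most
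$$4q\lambda C_{\rm all}/\theta\le16qQ/\eta.$$

**Holding cost.** This cost is zero if $\mu=0$, so suppose $\mu>0$. At the end of a segment, an ID of level $j\ge1$ has an account of at least $\theta2^{j-2}$. Hence $d_{t,v}\le8q\,a_{t,v}/\theta$ at every level. Discounting gives $\sum_{t,v}a_{t,v}\le C_{\rm all}/(1-\gamma)$, and $1-\gamma=\mu/\Lambda$. The holding cost is therefore at most
$$8q\Lambda C_{\rm all}/\theta\le32qQ/\eta.\qquad∎$$

### B.4 Proofs of Theorems 1 and 2

The inequalities in Theorem 1 follow from Lemmas 1 and 3. At a level $j\ge1$ with $2^j\ge n$, the charges (2) vanish, so there are $O(\log n)$ levels. Every step of a segment except the last promotes an ID. A segment thus has $O(n\log n)$ steps, each with $O(\log n)$ blocks.

For Theorem 2, use Lemma 2 and $\eta=1$. Since $g_k=g_n$ for $k\ge n$, only finitely many linear programs arise in a segment. Fix one optimal solution of each. The charges are then bounded within the segment, so the inner loop terminates.

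If $f_t(0)=0$, use the zero fit and zero charges. Otherwise, choose the additive errors so that their sum over the blocks of each step is at most $2^{-t}\min\{\Lambda,f_t(0)\}$.

Every schedule either buys a parameter or always predicts zero. Hence $\mathrm{Cost}^*\ge\min\{\Lambda,f_t(0)\}$ for each $t$. The errors affect only the loss bound in (4), and they add at most $\mathrm{Cost}^*$ to it. Thus
$$\mathrm{Cost}\le(2+48q+1)\,\mathrm{Cost}^*.\qquad∎$$

### B.5 Proof of Theorem 3

The items are the vectors $y\in\{\pm1\}^{2r}$. A *pattern* is a vector $x\in\{-1,0,1\}^{2r}$ whose support size $|x|$ is at least $r$. Pattern $x$ rates item $y$ as $+1$ if $y$ agrees with $x$ on the support of $x$, and as $-1$ if $y$ agrees with $-x$ there. It rates no other items.

**Claim.** *Every matrix of rank at most $r$ has squared error at least 1 on some rated entry.*

Suppose otherwise. Then there are vectors $e_x,e'_y\in\mathbb R^r$ whose inner products have the correct strict sign on all rated entries.

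The nonzero vectors in $\{-1,0,1\}^{2r}$ index the faces of the boundary of the cross-polytope, which is a sphere $S^{2r-1}$. They are the vertices of its barycentric subdivision, whose simplices are chains under extension. Map these vertices into $\mathbb R^r\times\mathbb R^{r-1}$ as follows.

- If $|x|\ge r$, send $x$ to $(e_x-e_{-x},0)$.
- If $|x|<r$, send $x$ to the $|x|$-th unit vector of the second factor, multiplied by the first nonzero entry of $x$.

Extend the map linearly over simplices. It is odd and continuous, so by the Borsuk–Ulam theorem it has a zero. This zero is a combination, with positive weights, of the images of a chain.

Members of a chain have distinct support sizes. The second component can therefore vanish only if all members are patterns. Choose an item $y$ that extends the largest member. Then $\langle e_x-e_{-x},e'_y\rangle>0$ for every member $x$, so the first component does not vanish. This contradiction proves the claim.

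**The stream.** Use $T=9^r$ segments and $2T$ users. There are at most $3\cdot9^r\le n$ IDs, and we pad with idle users. In each segment, every pattern is held by one active user. Rated entries have weight 1. All other entries have target 0 and weight $1/\kappa$.

If every active user has size at most $r$, the policy loses at least 1 by (R) and the claim. Otherwise, it has paid more than $\lambda r=1$ for the growth of some active user. Retire that user permanently and give its pattern to a fresh one. No payment is counted twice, so $\mathrm{Cost}\ge T$.

**The benchmark.** Order the $2r$ coordinates uniformly at random. Embed each item as its reordered sign vector. While a user is active, embed it by keeping only the first nonzero entry of its reordered pattern. At other times embed it as zero, with the same size. All rated entries are then reproduced exactly.

A user with pattern $x$ has expected size $(2r+1)/(|x|+1)<2$. Since $2r4^r\le9^r$, some order gives
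$$\mathrm{Mem}^*\le\frac{4T+2r4^r}{r}\le\frac{5T}{r}.$$
Each segment has at most $9^r4^r$ nonzero scores, all equal to $\pm1$. Hence $\mathrm{Loss}^*\le36^rT/\kappa\le T/r$. Thus $\mathrm{Cost}^*\le6T/r$. ∎

### B.6 Proof of Theorem 4

Let $r$ be large. Take $N=5^r$ users, $r+1$ items and $T=2^{r+2}$ segments. We construct a random stream on which every deterministic policy has expected cost at least $Nr/4$, while the benchmark has expected cost at most $3N$. Averaging then gives a ratio of at least $r/12$ for every randomized policy. Other values of $n$ follow by padding.

**The stream.** Put $K=4rT$, and let $H_1$ be a set of $NK^{T-1}$ *labels*. Give each label $h$ a vector $y^h\in\mathbb R^{r+1}$, with all entries of all these vectors algebraically independent over $\mathbb Q$. Each label *covers* each user independently with probability $1/2$.

Independently of coverage, let $H_{t+1}$ be a uniformly random subset of $H_t$ of size $|H_t|/K$. Set $\ell_{t,ui}(z)=0$ if $z=y_i^h$ for some $h\in H_t$ that covers $u$. Set $\ell_{t,ui}(z)=Nr$ otherwise. We may reveal the vectors and the coverage to the policy in advance, and reveal $H_t$ at time $t$.

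**The benchmark.** List the $N$ labels in $H_T$, and use their vectors as the rows of $W$. Embed the items as unit vectors. If the first label covering a user is the $j$-th, embed that user as the $j$-th unit vector. Covered users have zero loss throughout, and uncovered users get size zero. The expected cost is at most
$$2N+(r+1)^2+N2^{-N}\cdot T(r+1)Nr\le3N.$$

**Claim.** *If a table has zero loss in segment $t$, then its users of size at most $r$ are covered by a set $\Gamma_t\subseteq H_t$ of at most $r$ labels.*

Restrict the table to these users. It has rank at most $r$, so some column $i$ lies in the span $V$ of the other $r$ columns. Write this column as $\sum_hy_i^h\mathbf 1_{A_h}$, where $A_h$ is the set of users whose entry is $y_i^h$.

The space $V$ is defined by linear equations over the field generated by the entries of the other columns. The numbers $y_i^h$ are linearly independent over that field. Hence every $\mathbf 1_{A_h}$ satisfies the same equations and lies in $V$. The sets $A_h$ are disjoint and $\dim V\le r$, so at most $r$ of them are nonempty. This proves the claim.

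**The policy's cost.** Choose $\Gamma_t$ as a function of the history up to time $t$, and let it be empty if the loss is positive. It meets $H_{t+1}$ with probability at most $r/K$. Thus, with probability at least $3/4$, the sets $\Gamma_1,\dots,\Gamma_T$ are pairwise disjoint.

Now fix any sequence of $T$ disjoint sets of at most $r$ labels each. A user is covered by all of these sets with probability at most $(1-2^{-r})^T\le e^{-4}$. The probability that at least $N/2$ users are so covered is at most $2^Ne^{-2N}\le e^{-N}$.

The number of sequences is at most
$$(|H_1|+1)^{rT}=\exp\big(O(r^24^r)\big)=\exp(o(N)).$$
So, with probability at least $3/4$, no such sequence covers $N/2$ users in this way.

With probability at least $1/2$, both events hold. Then either the policy incurs a loss of at least $Nr$, or at least $N/2$ users have size greater than $r$ at some time. In either case it pays at least $Nr/2$. ∎

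### B.7 Proof of Theorem 5

For a weighted graph on a vertex set $V$, let $G$ be the random walk operator and $\nu$ its stationary measure. Norms, means and inner products of functions on $V$ refer to $\nu$. Put $\partial(S)=\langle\mathbf 1_S,G\mathbf 1_{V\setminus S}\rangle$.

Let $N_1,N_2$ be standard Gaussians with correlation $1-\zeta/2$. Define $\tau_s$ by $\Pr[N_1\ge\tau_s]=s$, and set
$$\Gamma(s)=\Pr[N_1\ge\tau_s,\ N_2\ge\tau_s],\qquad \Phi(s)=1-\Gamma(s)/s.$$

We use the following consequence of [18, Theorem 3.5]. Under the Small-Set Expansion Hypothesis, for every integer $1/p$, every sufficiently small $\zeta>0$ and every $\delta>0$, it is NP-hard to distinguish these cases:

- **Yes:** some $S$ has $\nu(S)=p$ and $\partial(S)\le2\zeta p$.
- **No:** every $S$ has $\partial(S)\ge\nu(S)\Phi(\nu(S))-\delta$.

The derivative $\Gamma'(s)=2\Pr[N_2\ge\tau_s\mid N_1=\tau_s]$ increases with $s$. For $s\le1/4$, it follows that
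$$\Phi(s)\ge1-\Gamma'(s)\ge\Pr\big[|N_1|\le\tau_s\sqrt\zeta/2\big]\ge c_0\min\big\{1,\sqrt{\zeta\ln(1/s)}\big\},$$
where $c_0>0$ is an absolute constant. Let $1/p$ be a large power of two. Take $\zeta\le1/\ln(1/p)$ sufficiently small, and let $\delta=c_0\sqrt\zeta\,p^4$.

**Step 1: powering the graph.** Let $P=(I+G)/2$ and $R=P^{2m}$, where $m=\lceil64\ln\ln(p^{-2})/(c_0^2\zeta)\rceil$. In the Yes case, Jensen's inequality over the spectrum of $P$ gives
$$\langle\mathbf 1_S,R\mathbf 1_S\rangle\ge(1-\zeta)^{2m}p\ge\xi p,\qquad \xi=\ln^{-C_1}(1/p),\tag{5}$$
for an absolute constant $C_1$. In the No case, we claim that all $f,g:V\to[0,1]$ satisfy
$$\langle f,Rg\rangle\le16\max\{\mathbb Ef,p^2\}\max\{\mathbb Eg,p^2\}.\tag{6}$$

The argument follows the spectral profile method [19]. Since $R$ has nonnegative entries, we may increase the functions until their means are at least $p^2$. Let $a=\mathbb Ef$ and $z=\|f\|^2/a^2$, so that $z\le p^{-2}$. Suppose that $z\ge16$, and put
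$$h=\big(f-\|f\|^2/(4a)\big)_+,\qquad \phi=c_0\sqrt{\zeta(\ln z)/2}.$$
Then $\|h\|^2\ge\|f\|^2/2\ge8p^4$. By Markov's inequality, the support of $h$ has measure at most $4/z$. Every subset $S$ of this support therefore has $\partial(S)\ge\phi\,\nu(S)-\delta$.

Let $(x,y)$ be a random edge, and write $\mathcal E(f)=\frac12\mathbb E(f(x)-f(y))^2$. Integrating over the level sets of $h^2$ and applying Cauchy–Schwarz gives
$$\phi\|h\|^2\le2\phi\|h\|^2-2\delta\le\mathbb E\,|h(x)^2-h(y)^2|\le2\|h\|\sqrt{2\mathcal E(h)}.$$
Hence $\mathcal E(f)\ge\mathcal E(h)\ge\phi^2\|f\|^2/16$. Since $0\preceq P\preceq I$,
$$\|Pf\|^2\le\|f\|^2-\mathcal E(f)/2\le(1-\phi^2/32)\|f\|^2.$$

Applying $P$ preserves the mean and the range $[0,1]$, and never increases $z$. While $z\ge16$, it multiplies $\ln z$ by at most $1-c_0^2\zeta/64$. Thus $\|P^mf\|\le4a$. The same bound holds for $g$, and Cauchy–Schwarz gives (6).

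**Step 2: the segment.** Put $M=2|V|p^{-9}$ and $n_x=\lceil M\nu(x)\rceil+p^{-8}$. Create $n_y$ items for each vertex $y$. Let $\Omega$ be a standard polynomial-size family of unbiased, four-wise independent sign vectors indexed by the items. Create $n_x$ users for each pair $(x,\chi)\in V\times\Omega$.

For such a user $u$ and an item $i$ of vertex $y$, set
$$X_{ui}=\chi_i\sqrt{\frac{\nu(x)R_{xy}}{n_xn_y|\Omega|}}.$$
Then $\|X\|_F^2=1$, and every row has squared norm at most $1/(M|\Omega|)$. Set $\lambda=32/(M^2|\Omega|)$ and $\mu=0$.

**Step 3: the Yes case.** We have $\sum_{x\in S}n_x\le2pM$. Reproduce exactly the submatrix on the users and items of $S$, and predict zero elsewhere. This gives at most $4pM|\Omega|$ IDs a size of at most $2pM$. By (5),
$$\mathrm{Loss}^*\le1-\xi p,\qquad \mathrm{Mem}^*\le256p^2.\tag{7}$$

**Step 4: the No case.** Fix any table. The *gain* of a set of users is the amount by which their loss is below that of the zero table. Let $A$ be a set of users with sizes at most $sM$, where $s\ge p^2$, and put $a=\sum_{u\in A}\|X_u\|^2$. By (R), their gain is at most $\sum_{u\in A}X_u\Pi X_u^\top$ for some orthogonal projection $\Pi$ of rank at most $sM$.

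Let $f(x)$ be the fraction of the users of $x$ that lie in $A$. Let $g(y)$ be the average of $\Pi_{ii}$ over the items of $y$. Then $\mathbb Ef=a$ and $\mathbb Eg\le s$. The diagonal of $\Pi$ contributes exactly $\langle f,Rg\rangle$.

For the other entries, fix $x$ and write $\pi_i=R_{xy}/n_y\le p^8$ for an item $i$ of $y$. These numbers sum to one. By four-wise independence,
$$\mathbb E_\chi\Big(\sum_{i\ne j}\Pi_{ij}\chi_i\chi_j\sqrt{\pi_i\pi_j}\Big)^2=2\sum_{i\ne j}\Pi_{ij}^2\pi_i\pi_j\le2p^8.$$
Summing absolute values over all users, the off-diagonal entries contribute at most $2p^4$. Together with (6) and $\langle f,Rg\rangle\le\mathbb Eg$, this bounds the gain of $A$ by
$$\min\{s,\ 16(a+p^2)s\}+2p^4.$$

Now partition the users by size.

- Users of size at most $p^2M$ gain at most $p^2+2p^4$.
- For $s=2p^2,4p^2,\dots,1$, let $A$ contain the users with sizes in $(sM/2,sM]$. Since $|A|\ge aM|\Omega|$, their memory cost is at least $16as$. Their gain exceeds it by at most $16p^2s+2p^4$.
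- Users of size greater than $M$ cost more in memory than they can gain.

Summing shows that, for small $p$, every table has $\mathrm{Cost}\ge1-34p^2$.

**Step 5: the gap.** Suppose that a policy guarantees $\mathrm{Cost}\le(1+\epsilon)\mathrm{Loss}^*+\alpha\,\mathrm{Mem}^*$, where $\epsilon\le\xi p/3$ and $\alpha\le\xi/(768p)$. By (7), its cost in the Yes case is at most $1-\xi p/3$. For small $p$ this is below $1-35p^2$, so the policy distinguishes the two cases. Rounding $X$ to rational entries, within Frobenius distance $p^3$, changes the relevant costs by $O(p^3)$ and preserves the gap.

Given a small $\epsilon$, choose the smallest power $p$ of $1/2$ with $\xi p\ge3\epsilon$. Then $p\ge\epsilon$ and $\xi p=O(\epsilon)$. Consequently,
$$\frac{\xi}{768p}=\Omega\Big(\frac{\xi^2}{\epsilon}\Big)\ge\frac1{\epsilon\ln^C(1/\epsilon)}$$
for $C=2C_1+1$ and all sufficiently small $\epsilon$. ∎
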